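# Store It in the Actions: Short Proofs of the Complexity of Logics with Dynamic Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The logics ATL-D and ATEL-D of Galimullin, Grosinger, and Mittelmann describe agents that gain and lose actions. We give short proofs of their three complexity theorems. Over explicitly given finite models with memoryless strategies, model checking is P-complete for ATL-D and $\Delta_2^P$-complete for ATEL-D, and bounded update existence for ATL-D, with a unary bound, is NP-complete. The upper bounds come from one recursion that visits each subformula occurrence once. The lower bounds use the available actions as a memory. They need only one agent and two actions, and rely on no earlier hardness result for strategic logics.

## 1 Introduction

The abilities of an agent may change while a system runs, and such changes carry information. Consider the following scenario.

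> A robot patrols a circular corridor. She can always move on to the next room, but may stop only where an administrator has allowed it. Each room therefore holds one bit. The administrator writes the bit by granting or revoking the permission, and reads it by asking whether the robot could go there and stay.

Galimullin, Grosinger, and Mittelmann (2026), henceforth GGM, formalise such updates in ATL-D, an extension of Alternating-time Temporal Logic (ATL) (Alur, Henzinger, and Kupferman 2002), and in its epistemic version ATEL-D. Their main technical result is a complexity classification (Theorems 5–7 there), two parts of which take substantial work.

For the $\Delta_2^P$-completeness of model checking ATEL-D, they order subformulas by update histories and attach these histories to states, actions, and observation pairs, in an algorithm of more than forty lines. Hardness is imported from ATL with imperfect information. For the NP-completeness of bounded update existence, they build a game with six actions and separate states for clauses, literals, atoms, and truth values.

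**Contribution.** We reprove the whole classification. The upper bounds need no histories: an update adds no states, so we can build the updated model and continue in it. For perfect information (Section 2), the corridor gives both lower bounds in a few lines each. For imperfect information (Section 3), we take one corridor per clause of a formula and let the updates search greedily for a satisfying assignment. The only results we import are the completeness of three classical problems on Boolean formulas and circuits. Section 4 discusses the origins of the ideas. We do not revisit GGM's results on expressivity and norms.

## 2 ATL with Dynamic Actions

### 2.1 Syntax and Semantics

The definitions are those of GGM. Fix a countable set $AP$ of propositions, a finite non-empty set $Ag$ of agents, and a finite set $Ac$ of at least two actions.

**Definition 1 (ATL-D).** For $p\in AP$, $a\in Ag$, $A\subseteq Ag$, and $\alpha\in Ac$, let

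$$
\begin{aligned}
\varphi ::={}& p \mid has(a,\alpha)\mid \neg\varphi \mid \varphi\lor\varphi \mid [\pi]^+\varphi \mid [\pi]^-\varphi \mid{}\\
&\langle\!\langle A\rangle\!\rangle \mathbf X\varphi \mid \langle\!\langle A\rangle\!\rangle \varphi\,\mathbf U\,\varphi \mid \langle\!\langle A\rangle\!\rangle \varphi\,\mathbf R\,\varphi,\\
\pi ::={}& \varphi:\alpha\to A \mid \pi,\pi .
\end{aligned}
$$

The fragment ATL-D$^+$ omits $[\pi]^-$, the fragment ATL-D$^-$ omits $[\pi]^+$, and ATL omits both, as well as $has$. The size $|\cdot|$ of an expression counts its symbols. We write $\mathbf F\varphi$ for $\top\,\mathbf U\,\varphi$, and $a$ for $\{a\}$.

**Definition 2 (CGS).** A *concurrent game structure* $\mathcal G=(V,\ell,d,o)$ has a finite set $V$ of states, a finite label $\ell(v)\subseteq AP$ for each state, non-empty sets $d(a,v)\subseteq Ac$ of *available* actions, and a transition function $o:V\times Ac^{Ag}\to V$. All components are given as explicit tables.

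A *path* is an infinite sequence of states in which each step is made by a profile of available actions. A (memoryless) *strategy* for $A$ selects $\sigma_a(v)\in d(a,v)$ for all $a\in A$ and $v\in V$. Its *outcomes* are the paths on which the members of $A$ act as selected. For $A=\emptyset$, every path is an outcome.

**Definition 3 (Semantics).** We write $[\![\varphi]\!]_{\mathcal G}$ for the set of states where $\varphi$ holds. Propositions and Boolean connectives are read as usual, and $has(a,\alpha)$ holds at $v$ iff $\alpha\in d(a,v)$. A formula $\langle\!\langle A\rangle\!\rangle\gamma$ holds at $v$ iff $A$ has a strategy all of whose outcomes $\lambda$ from $v$ satisfy $\gamma$, where:

- $\mathbf X\varphi$ requires $\varphi$ at $\lambda_1$;
- $\varphi\,\mathbf U\,\psi$ requires $\psi$ at some $\lambda_i$, and $\varphi$ at all earlier positions;
- $\varphi\,\mathbf R\,\psi$ requires, for every $i$, either $\psi$ at $\lambda_i$ or $\varphi$ at some earlier position.

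For $\pi=(\varphi_i:\alpha_i\to A_i)_{i\le k}$, put

$$upd(a,v)=\{\alpha_i \mid a\in A_i,\ v\in[\![\varphi_i]\!]_{\mathcal G}\}.$$

The update $[\pi]^+$ adds $upd(a,v)$ to each $d(a,v)$. The update $[\pi]^-$ subtracts it, except that a set $d(a,v)$ which would become empty is left unchanged. If $\mathcal G'$ is the resulting structure, then $[\![[\pi]^\pm\psi]\!]_{\mathcal G}=[\![\psi]\!]_{\mathcal G'}$.

All our reductions use one agent $a$ and two actions $0$ and $1$. Any further agents have no influence on transitions, and any further actions behave like $0$ and are initially unavailable.

**Example 1 (The ring).** Let $k\ge2$ and $I\subseteq V=\{1,\dots,k\}$. In the CGS $\mathcal R_I$, state $i$ has label $\{p_i\}$. Action $0$ leads from $i$ to $i+1$ modulo $k$ and is available everywhere. Action $1$ is a self-loop and is available exactly on $I$. Let

$$\theta_i:=\langle\!\langle a\rangle\!\rangle\mathbf F\,(p_i\land\langle\!\langle a\rangle\!\rangle\mathbf X\,p_i).$$

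The agent can always reach $i$, and can stay there only by playing $1$. Also, removing $1$ never leaves her without an action. We therefore have two operations.

- **Read.** In $\mathcal R_I$, the formula $\theta_i$ holds everywhere if $i\in I$, and nowhere otherwise.
- **Write.** If $J=[\![\chi]\!]_{\mathcal R_I}$, then $[\chi:1\to a]^+$ turns $\mathcal R_I$ into $\mathcal R_{I\cup J}$, and $[\chi:1\to a]^-$ turns it into $\mathcal R_{I\setminus J}$.

### 2.2 Computational Problems

#### Model Checking

**Definition 4 (Model checking).** Given $\mathcal G$ and $\varphi$, compute $[\![\varphi]\!]_{\mathcal G}$. Completeness statements refer to deciding whether a given state belongs to this set.

We first recall the standard treatment of strategic operators (Alur, Henzinger, and Kupferman 2002). Let $Pre_A(Z)$ be the set of states where $A$ has an available joint action whose available completions all lead into $Z$. It can be read off the tables in polynomial time.

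**Lemma 1.** *Let $X=[\![\varphi]\!]_{\mathcal G}$ and $Y=[\![\psi]\!]_{\mathcal G}$ in a CGS $\mathcal G$. The truth sets of $\langle\!\langle A\rangle\!\rangle\mathbf X\varphi$, $\langle\!\langle A\rangle\!\rangle\varphi\,\mathbf U\,\psi$, and $\langle\!\langle A\rangle\!\rangle\varphi\,\mathbf R\,\psi$ are, respectively,*

$$Pre_A(X),\qquad \mu Z.\;Y\cup(X\cap Pre_A(Z)),\qquad \nu Z.\;Y\cap(X\cup Pre_A(Z)),$$

*where $\mu$ and $\nu$ denote least and greatest fixpoints. They are computable from $\mathcal G$, $X$, and $Y$ in polynomial time.*

*Proof.* The first case is immediate. For $\mathbf U$, the coalition wins inside the fixpoint by forcing an earlier stage of the iteration until $Y$ is reached. From outside, every strategy has an outcome that stays outside the fixpoint, and so outside $Y$, either forever or up to and including its first state not in $X$.

For $\mathbf R$, the coalition wins inside the fixpoint by staying in it until $X$ is reached. Conversely, the truth set $W$ satisfies $W\subseteq Y\cap(X\cup Pre_A(W))$, so it is contained in the greatest fixpoint. Both iterations stabilise within $|V|$ rounds. ∎

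The following procedure will serve for both logics.

> **Algorithm 1.** $\mathrm{MC}(\mathcal G,\varphi)$
>
> 1. If $\varphi=[\pi]^\pm\psi$, call $\mathrm{MC}(\mathcal G,\varphi_i)$ once for each precondition $\varphi_i$ of $\pi$. Build $\mathcal G'$ from the returned sets, and return $\mathrm{MC}(\mathcal G',\psi)$.
> 2. Otherwise, call $\mathrm{MC}(\mathcal G,\cdot)$ once for each immediate subformula, and apply the main operator of $\varphi$ to the returned sets. For $p$ and $has(a,\alpha)$, look up $\ell$ and $d$.

Correctness follows by induction on $\varphi$, for all models simultaneously. There is exactly one call per subformula occurrence, counting those inside preconditions, and hence at most $|\varphi|$ calls. Every model encountered has the original $V$, $\ell$, and $o$, and its table $d$ takes $|Ag||V||Ac|$ bits. By Lemma 1, each call does polynomial work apart from its recursive calls. Thus the algorithm runs in polynomial time.

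For hardness, recall that evaluating a Boolean circuit on a given input is P-complete under logspace reductions (Ladner 1975). By local replacement, we may assume that all gates are NAND gates. Number the nodes $1,\dots,k$ in evaluation order, with output $k$. Start in $\mathcal R_I$, where $I$ is the set of true inputs. For each gate $i$ in turn, with arguments $j$ and $h$, apply

$$[\,p_i\land\neg(\theta_j\land\theta_h):1\to a\,]^+ .$$

By Read, Write, and induction, this adds $i$ to the stored set exactly when gate $i$ is true. Hence the formula consisting of these updates followed by $\theta_k$ holds iff the circuit outputs true. The construction takes logarithmic space, and we have proved the following.

**Theorem 1.** *Model checking ATL-D is P-complete. Hardness holds with one agent and two actions.*

#### Bounded Update Existence Problem

**Definition 5 (Bounded update existence).** Given $\mathcal G$, a state $v$, a goal $\varphi$, and a number $n$ in unary, decide whether some sequence of updates of total size at most $n$ makes $\varphi$ true at $v$. For ATL-D$^+$ and ATL-D$^-$, the goal and the updates must belong to the fragment.

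The unary convention is implicit in GGM, whose membership argument is polynomial in $n$.

**Theorem 2.** *Bounded update existence, with a unary bound, is NP-complete for each of ATL-D, ATL-D$^+$, and ATL-D$^-$. Hardness holds with one agent, two actions, and goals in ATL.*

*Proof.* For membership, guess the sequence and apply Theorem 1. Propositions absent from the model are all false, so one name suffices for them, and the guess has polynomial length.

For hardness, we reduce from CNF satisfiability, which is NP-complete (Cook 1971). Given $\Psi(x_1,\dots,x_k)$ with $k\ge2$, take the goal

$$\varphi:=\Psi(\theta_1,\dots,\theta_k)$$

at state $1$ of the ring. The initial model is $\mathcal R_\emptyset$ for ATL-D and ATL-D$^+$, and $\mathcal R_V$ for ATL-D$^-$. Put $\chi_J:=\bot\lor\bigvee_{i\in J}p_i$, and let $n$ be the size of $[\chi_V:1\to a]^+$.

If $\varphi$ holds after any updates whatsoever, then the truth values of the $\theta_i$ satisfy $\Psi$. Conversely, let $I$ index the true variables of a satisfying assignment. By Write, $[\chi_I:1\to a]^+$ turns $\mathcal R_\emptyset$ into $\mathcal R_I$, and $[\chi_{V\setminus I}:1\to a]^-$ turns $\mathcal R_V$ into $\mathcal R_I$. Both updates have size at most $n$, and $\varphi$ holds in $\mathcal R_I$ by Read. ∎

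## 3 Epistemic ATL with Dynamic Actions

### 3.1 Syntax and Semantics

**Definition 6 (iCGS).** An *iCGS* is a CGS with an equivalence relation $\sim_a$ on $V$ for each agent, such that $v\sim_a w$ implies $d(a,v)=d(a,w)$. A strategy is *uniform* if each $\sigma_a$ is constant on the classes of $\sim_a$.

**Definition 7 (ATEL-D).** The logic ATEL-D is interpreted over iCGSs and differs from ATL-D in three ways.

- There are formulas $K_a\varphi$, true at $v$ iff $\varphi$ holds at every $w\sim_a v$.
- Strategic operators range over uniform strategies.
- Update items have the form $\varphi_i:\alpha_i\to A_i,B_i$. An update changes $d$ as before, and informs the agents in $A_i\cup B_i$ whether $\varphi_i$ held. Formally, $v\sim_a'w$ iff $v\sim_aw$ and, for every $i$ with $a\in A_i\cup B_i$, the states $v$ and $w$ agree on $\varphi_i$ in the old model.

We omit $B_i$ when it is empty. An updated iCGS is again an iCGS, since $v\sim'_aw$ implies both $d(a,v)=d(a,w)$ and $upd(a,v)=upd(a,w)$.

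There are two customary readings of $\langle\!\langle A\rangle\!\rangle\gamma$ at $v$. Under the *objective* reading, the strategy must succeed from $S=\{v\}$. Under the *subjective* reading, it must succeed from every state of

$$S=\{v\}\cup\{w\mid w\sim_av\text{ for some }a\in A\}.$$

GGM's definition suggests the first and their example uses the second. Our proof covers both.

### 3.2 Model Checking

#### Upper Bound

Recall that $\Delta_2^P=\mathrm P^{\mathrm{NP}}$. Run Algorithm 1 on the given iCGS. It still makes at most $|\varphi|$ calls, and the observation relations add only $|Ag||V|^2$ bits to each model. Building $\mathcal G'$ and applying $K_a$ take polynomial time.

For a strategic operator whose argument sets have been computed, ask one oracle query per state $v$: does $A$ have a uniform strategy that succeeds from all of $S$ in the current model? This question is in NP. Guess a strategy $\sigma$, check that it is uniform, and replace $d(a,w)$ by $\{\sigma_a(w)\}$ for all $a\in A$ and $w\in V$. The paths of the resulting CGS are exactly the outcomes of $\sigma$. Lemma 1 for the empty coalition then computes the states from which $\sigma$ succeeds, and we check that they include $S$.

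The algorithm therefore runs in polynomial time with at most $|V||\varphi|$ queries to an NP oracle.

#### Lower Bound

We use the following theorem of Krentel (1988). It is $\Delta_2^P$-complete, under polynomial-time many-one reductions, to decide whether a Boolean formula over $x_1,\dots,x_r$ is satisfiable and has $x_r=1$ in its lexicographically greatest satisfying assignment. Here $x_1$ is the most significant variable.

Convert the formula to a CNF $\Psi=C_1\land\dots\land C_m$ by naming its subformulas with new variables $x_{r+1},\dots,x_k$ (Tseitin 1968). The satisfying assignments of $\Psi$ project onto those of the original formula. As the new variables come last, the question about $x_r$ has the same answer for $\Psi$. Finally, list every clause twice, so that any $m-1$ of the $m$ entries together imply $\Psi$.

**Definition 8 (The torus).** For non-empty sets $D_1,\dots,D_k\subseteq\{0,1\}$, the iCGS $\mathcal T_D$ has states $(j,i)$, with *row* $j\in\{1,\dots,m\}$ and *column* $i\in\{1,\dots,k\}$, both counted cyclically. State $(j,i)$ has label $\{q_j,p_i\}$ and available actions $D_i$. The classes of $\sim_a$ are the columns, and

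$$
o((j,i),b)=\begin{cases}(j+1,\,i)&\text{if setting }x_i=b\text{ makes a literal of }C_j\text{ true},\\ (j,\,i+1)&\text{otherwise.}\end{cases}
$$

Let $sat:=\bigwedge_{j=1}^m\langle\!\langle a\rangle\!\rangle\mathbf F\,q_j$.

**Lemma 2.** *Under either reading, $sat$ holds everywhere in $\mathcal T_D$ if some assignment in $D_1\times\dots\times D_k$ satisfies $\Psi$, and nowhere otherwise.*

*Proof.* A uniform strategy is the same thing as an assignment $t\in D_1\times\dots\times D_k$. Following $t$, the agent circles row $j$ until she meets a true literal of $C_j$. So, from any column, she advances to row $j+1$ if $t$ satisfies $C_j$, and otherwise stays in row $j$ forever.

If $t$ satisfies $\Psi$, she therefore visits all rows from every state, and $sat$ holds everywhere. Conversely, if $sat$ holds at $(j,i)$, some $t$ takes her from there to row $j-1$. On the way she leaves each of the other $m-1$ rows, so $t$ satisfies their clauses, and hence $\Psi$. ∎

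Now start with $D_1=\dots=D_k=\{0,1\}$, and define the updates

$$u_i:=\big[\,(p_i\land[\,p_i:0\to a\,]^-sat):0\to a\,\big]^- .$$

The inner update is a trial: it forces $x_i=1$ and tests whether $\Psi$ can still be satisfied. The outer update makes this choice permanent if the trial succeeds. The inner precondition defines column $i$, so the trial leaves $\sim_a$ unchanged and Lemma 2 applies to it. The outer precondition thus defines either column $i$ or the empty set. Consequently, $u_i$ turns a torus into a torus, and can change only $D_i$.

We claim that Krentel's question has a positive answer iff

$$u_1u_2\cdots u_r\,\neg has(a,0)\tag{$*$}$$

holds at state $(1,r)$.

If $\Psi$ is unsatisfiable, every trial fails, nothing is removed, and $(*)$ is false. Otherwise, let $s$ be the greatest satisfying assignment. We show by induction that $u_i$ removes $0$ from $D_i$ iff $s_i=1$. By the induction hypothesis, the assignments available during the $i$-th trial are exactly those $t$ with

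$$t_h\ge s_h\ \text{ for all }h<i,\qquad t_i=1 .$$

If $s_i=1$, then $s$ is among them and the trial succeeds. If $s_i=0$, they are all lexicographically greater than $s$, so the trial fails. This completes the induction, and $(*)$ holds at $(1,r)$ iff $s_r=1$.

The model has $mk$ states, the formula has $O(mr)$ symbols, and both can be constructed in polynomial time. Together with the upper bound, this proves the following.

**Theorem 3.** *Model checking ATEL-D with memoryless uniform strategies is $\Delta_2^P$-complete, under both the objective and the subjective reading. Hardness holds with one agent and two actions, and without granting updates or knowledge operators.*

## 4 Related Work and Discussion

**Dynamics of Ability.** The logics and the three completeness results are due to GGM. Recursive evaluation in an updated model is a standard technique, and GGM use it for ATL-D. We evaluate the preconditions outside their loop over states, so that nested preconditions are never recomputed. We also observe that the same recursion handles ATEL-D, which makes their second algorithm and its preprocessing unnecessary.

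**Update Synthesis.** The closest precedent for our proof of Theorem 2 is Proposition 3.2 of Galimullin et al. (2025), on the logic LAMB. There too the satisfiability instance serves as the goal, and updates assign its variables directly in a one-state model. ATL-D cannot change propositions and has a fixed set of actions, so we use the ring to supply the assignable bits. Related NP-completeness results for social laws are due to Galimullin and Kuijer (2024).

**Imperfect Information.** Guessing a uniform strategy and checking all its outcomes is the method of Schobbens (2004). Encoding assignments as memoryless strategies, by showing the agent the variable and hiding the clause, goes back to Littman (1994); see also Bose, Ibsen-Jensen, and Totzke (2024). The torus is a cyclic form of that idea. It makes the test independent of the current state, so the test can serve as a precondition without revealing anything to the agent. The updates $u_i$ then carry out the familiar bit-by-bit search with a satisfiability oracle. In this way we avoid the hardness theorem of Jamroga and Dix (2006), on which GGM rely.

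**Discussion.** The earlier reductions have two by-products, beyond the statements reproved here, that ours lack: the hardness result of Jamroga and Dix needs no updates, and GGM's reduction for update existence uses a single fixed goal. Ours show that all three lower bounds already hold for one agent choosing between two actions.
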